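\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem Definition}

\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\RR}{\mathcal R}
\renewcommand{\SS}{\mathcal S}
\newcommand{\TT}{\mathcal T}
\newcommand{\Pbar}{\overline{\PP}}
\newcommand{\maj}{\mathtt{Maj}}
\newcommand{\pos}{\operatorname{pos}}

\title{Short Proofs for Recognizing and Eliciting\\
Weakly Single Crossing Profiles on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A profile of linear orders is weakly single-crossing on trees if adding voters
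can make it single-crossing on a tree. Dey proved that such a profile has a
unique minimal extension of this kind, that the domain can be recognized in
polynomial time, and that $n$ sequentially arriving voters from the domain, with
preferences over $m$ candidates, can be elicited with
$\OO(mn+\min\{m^2,n\}\,m\log m)$ comparison queries. We give short,
self-contained proofs of these results. For recognition, we record each voter by
the set of pairs on which she disagrees with one fixed voter. The minimal
extension then consists of the pairwise intersections of these sets, and its
tree is given by inclusion. For elicitation, we use an insertion sort in the
style of Fredman, which needs only a bound on the number of distinct preferences
and never builds a tree. The recognition proof also characterizes the domain by
two forbidden configurations.
\end{abstract}

\section{Introduction}

Majority voting over three or more candidates can produce cycles, and a standard
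way to exclude them is to restrict the preferences that voters may hold. One
classical restriction is the single-crossing condition~\cite{Mir71}. It places
the voters on a line so that opinion on each pair of candidates changes at most
once along the line. The line can be replaced by a tree without creating
majority cycles~\cite{Dem12,CPS15}. The resulting domain, however, is not closed
under deleting voters, because the voter at a branching point may be needed to
hold the tree together. Dey~\cite{Dey16} therefore studied all sub-profiles of
profiles in this domain, and called them \emph{weakly single-crossing on trees}.

\subsection{Motivation and Contribution}

The main results of~\cite{Dey16} are a closure theorem, with polynomial-time
recognition as a consequence (Theorem~1 and Corollary~1 there), and an
elicitation theorem (Theorem~3 and Corollary~2 there). The closure theorem is
proved by pruning a hypothetical tree and suppressing its nodes of degree two.
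This does not produce a tree from the input, so recognition also calls the
algorithm of Clearwater, Puppe, and Slinko~\cite{CPS15}. The elicitation proof
rests on both of these results. It adds a degree bound for single-crossing
trees, a separator lemma, a search through subtrees in order of size, a
recurrence for the cost of that search, and a final verification step.

We reprove both theorems at full strength, by two independent arguments.

\begin{itemize}
\item \emph{Closure and recognition} [Theorem~\ref{thm:closure},
Corollary~\ref{cor:recognition}]. Once preferences are written as sets of pairs,
membership in the domain is a direct test on two or three sets at a time. One
identity between intersections yields the closure and its tree. No other
recognition algorithm is called.

\item \emph{Elicitation} [Theorem~\ref{thm:elicit},
Corollary~\ref{cor:elicit}]. We sort the current voter by insertion, and let the
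stored preferences of earlier voters suggest each position. A correct suggestion
places a candidate, and a wrong one eliminates at least half of the stored
preferences still in play. This replaces all the ingredients listed above, and
it applies to every profile with few distinct preferences.
\end{itemize}

The first argument also gives a characterization by forbidden configurations
[Corollary~\ref{cor:forbidden}], which is asked for in the conclusion
of~\cite{Dey16}. The query lower bounds of~\cite{Dey16} are separate results, and
we do not treat them. Apart from the $\OO(m\log m)$ bound for merge sort, our
proofs use no outside result.

\section{Related Work}

Demange~\cite{Dem12} and Clearwater et al.~\cite{CPS15} study single-crossing
preferences on trees and median graphs. Puppe and Slinko~\cite[Section~4.2]{PS19}
show that single-crossing domains on trees are closed under majority, and
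characterize them without reference to a tree. Our Lemma~\ref{lem:necessary} is
a rooted form of the fact, also used in~\cite{Dey16}, that the median of three
nodes carries their majority order.

A tree on which every binary feature changes at most once is known in biology as
a perfect phylogeny; see Buneman~\cite{Bun71} and Gusfield~\cite{Gus91}.
Condition~\ref{nested} below is a form of the compatibility condition from that
theory, and the idea of reading off a rooted tree from inclusions also comes
from there. In our setting the added nodes must, in addition, be linear orders.
Both obstructions in Corollary~\ref{cor:forbidden} are familiar. One is the
Condorcet cycle, and the other is the $\delta$-configuration that Bredereck,
Chen, and Woeginger~\cite{BCW13} use to characterize single-crossing profiles on
a line.

The outer loop of our elicitation algorithm is due to Dey and Misra~\cite{DM16}
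and is reused in~\cite{Dey16}: store the preferences seen so far, search among
them, and sort from scratch if the search fails. The count in
Lemma~\ref{lem:count} is also from these papers. Their searches exploit the line
or the tree. Ours is a variant of the insertion sort of Fredman~\cite{Fre76},
who showed that an order known to lie in a given set of $k$ orders on $m$
elements can be found with $\log_2 k+2m$ comparisons; see also Moran and
Yehudayoff~\cite{MY16}. The technique of Lemma~\ref{lem:search} is thus
Fredman's. Our observation is that it removes the need for the tree. We prove
the variant we use, in which the order may lie outside the given set.

\section{Preliminaries}

Let $\CC=\{c_1,\ldots,c_m\}$ be the set of candidates. A \emph{preference} is a
strict linear order on $\CC$, and a \emph{pair} is a two-element subset of
$\CC$. A \emph{profile} $\PP$ assigns a preference to each of $n\ge1$ voters.
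Profiles are compared by inclusion as multisets. Logarithms have base~$2$.

Given a tree on the voters, we say that a pair \emph{flips} on an edge if the
two ends of the edge order that pair differently.

\begin{definition}[Single Crossing and Weakly Single Crossing on Trees]
A profile is \emph{single-crossing on a tree} $\TT$, whose nodes are its voters,
if every pair flips on at most one edge of $\TT$. A profile is \emph{weakly
single-crossing on trees} if it is contained in a profile that is
single-crossing on some tree.
\end{definition}

Any two edges of a tree lie on a common path. So the first condition is
equivalent to the usual one, that each pair flips at most once along every path.

For three preferences, not necessarily distinct, their \emph{majority relation}
$\maj(\cdot,\cdot,\cdot)$ orders each pair as at least two of them do. A profile
has the \emph{triad majority property} if the majority relation of any three of
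its preferences is a linear order.

\begin{definition}[Closures]
A \emph{single-crossing tree closure} of $\PP$ is an inclusion-minimal profile
that contains $\PP$ and is single-crossing on some tree. A \emph{triad majority
closure} of $\PP$ is an inclusion-minimal profile that contains $\PP$, has the
triad majority property, and contains the majority relation of any three
preferences of $\PP$.
\end{definition}

\subsection{Problem Formulation}

\begin{problem}[Recognition]
Decide whether a given profile is weakly single-crossing on trees.
\end{problem}

\begin{problem}[Elicitation]
Determine an unknown profile by \emph{queries}, each of which asks one voter
which of two candidates she prefers.
\end{problem}

\subsection{Model of Input for Elicitation}

We use \emph{sequential access}. The voters appear one at a time, in an
arbitrary order that is not known in advance, and only the current voter can be
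queried. No tree is given. An algorithm for this model also works when voters
can be queried in any order.

\section{Recognition Algorithm}

Let $\PP$ be any profile, and fix any voter $r$ of $\PP$ as a reference. We
identify each preference with the set of pairs on which it disagrees with $r$.
In particular, $r$ has the preference $\emptyset$. More generally, any set of
pairs describes the relation obtained from the preference of $r$ by reversing
those pairs. We call the set \emph{linear} if this relation is a linear order.
In this notation,
\begin{equation}\label{eq:maj}
\maj(X,Y,Z)=(X\cap Y)\cup(X\cap Z)\cup(Y\cap Z).
\end{equation}
Two sets are \emph{nested} if one contains the other, and a \emph{chain} is a
family of pairwise nested sets. Put
\[
\MM=\{A\cap B: A,B\in\PP\}.
\]
Taking $A=B$ shows that $\MM$ contains every preference of $\PP$, including
$\emptyset$. Our test consists of two conditions.
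\begin{enumerate}[label=(\roman*)]
\item\label{linear} For all $A,B\in\PP$, the set $A\cap B$ is linear.
\item\label{nested} For all $A,B,C\in\PP$, the sets $A\cap B$ and $A\cap C$ are
nested.
\end{enumerate}
When \ref{linear} holds, let $\Pbar$ be the profile obtained from $\PP$ by
adding one voter for each member of $\MM$ that does not occur in $\PP$.

For example, let $\PP=(bacd,\ acbd,\ abdc)$, with the first voter as reference.
The three sets are $\emptyset$, $\{ab,bc\}$, and $\{ab,cd\}$. The only new
intersection is $\{ab\}$, which is the preference $abcd$. The profile $\Pbar$ is
single-crossing on the star centered at this preference.

We first show that the two conditions are necessary.

\begin{lemma}\label{lem:necessary}
If a profile $\RR\supseteq\PP$ is single-crossing on a tree, then \ref{linear}
and \ref{nested} hold and $\Pbar\subseteq\RR$.
\end{lemma}

\begin{proof}
Root the tree at $r$. Each pair flips on at most one edge, so the set of a voter
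consists exactly of the pairs that flip on her path from the root. Hence, if
voters $u$ and $v$ have sets $A$ and $B$, then $A\cap B$ consists of the pairs
that flip on the common part of their two paths. It is therefore the preference
of their lowest common ancestor. This proves \ref{linear} and
$\Pbar\subseteq\RR$. Moreover, $A\cap B$ and $A\cap C$ are the sets of two nodes
on the path from $r$ to $u$, and sets only grow along this path. This
proves~\ref{nested}.
\end{proof}

For sufficiency, we order $\MM$ by inclusion.

\begin{lemma}\label{lem:sufficient}
If \ref{linear} and \ref{nested} hold, then $\Pbar$ is single-crossing on a
tree, and it contains the majority relation of any three of its preferences.
\end{lemma}

\begin{proof}
Let $X=A\cap B$ and $Y=C\cap D$, where $A,B,C,D\in\PP$. By \ref{nested}, the
family $\KK_A=\{A\cap E:E\in\PP\}\subseteq\MM$ is a chain. The set
\[
X\cap Y=(A\cap B)\cap(A\cap C)\cap(A\cap D)
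\]
is the smallest of three members of this chain, so it belongs to $\KK_A$. Hence
\emph{$\MM$ is closed under intersection}. Applying this to every $Y\subseteq X$
in $\MM$ also shows that \emph{the members of $\MM$ contained in $X$ form a
chain}.

Join each nonempty $X\in\MM$ to the largest member $X^-$ of $\MM$ that is
properly contained in $X$. This defines a tree on $\MM$ with root $\emptyset$.
Suppose that a pair $p$ flips on both edges $XX^-$ and $YY^-$, that is,
$p\in X\setminus X^-$ and $p\in Y\setminus Y^-$. Then $X\cap Y$ is a member of
$\MM$ containing $p$. Every member of $\MM$ properly contained in $X$ lies in
$X^-$ and so misses $p$. Thus $X\cap Y=X$. By symmetry $X\cap Y=Y$, and the two
edges coincide. Now place one voter of $\Pbar$ at each node, according to her
preference, and attach every remaining voter as a leaf to the node with her
preference. No pair flips on the new edges, so $\Pbar$ is single-crossing on the
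resulting tree.

Finally, let $X,Y,Z\in\MM$. The three intersections in \eqref{eq:maj} belong to
$\MM$. Any two of them lie in a common member of $\MM$, and so are nested. Their
union is therefore the largest of them, which belongs to $\MM$.
\end{proof}

The closure theorem follows from the two lemmas.

\begin{theorem}\label{thm:closure}
A profile $\PP$ is weakly single-crossing on trees if and only if \ref{linear}
and \ref{nested} hold. In that case, $\Pbar$ is both the unique single-crossing
tree closure and the unique triad majority closure of $\PP$. It has at most
$n+\binom n2\le n^3$ voters, and it can be computed in polynomial time, together
with a tree on which it is single-crossing.
\end{theorem}

\begin{proof}
The equivalence is given by Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}.
Assume that the conditions hold. By Lemma~\ref{lem:sufficient}, $\Pbar$ meets
the requirements of both closures, apart from minimality. Every profile that
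meets either set of requirements contains $\Pbar$. For the tree closure this is
Lemma~\ref{lem:necessary}, and for the triad majority closure it follows from
$A\cap B=\maj(\emptyset,A,B)$. So $\Pbar$ is the unique minimal profile in both
cases.

Each added voter arises from two distinct voters of $\PP$, which gives the size
bound. Computing $\Pbar$ and the map $X\mapsto X^-$ takes polynomially many
intersections and inclusion tests on sets of size at most $\binom m2$.
\end{proof}

\begin{corollary}\label{cor:recognition}
Weakly single-crossing profiles on trees can be recognized in polynomial time.
\end{corollary}

\begin{proof}
Condition~\ref{linear} takes at most $n^2$ transitivity tests, and
condition~\ref{nested} takes at most $2n^3$ inclusion tests.
\end{proof}

The two conditions can also be stated without a reference voter. This
restatement is not needed elsewhere in the paper.

\begin{corollary}\label{cor:forbidden}
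A profile is weakly single-crossing on trees if and only if it contains neither
of the following.
\begin{enumerate}[label=(\alph*)]
\item Three voters who rank some three candidates as $xyz$, $yzx$, and $zxy$.
\item Four voters who order some two pairs, possibly sharing a candidate, in all
four possible ways.
\end{enumerate}
\end{corollary}

\begin{proof}
If \ref{linear} fails, then some $\maj(\emptyset,A,B)$ is an intransitive
tournament and so has a directed triangle. Each arc of the triangle is opposed
by at most one of the three voters, and each voter opposes at least one arc.
Hence each voter opposes exactly one arc and these arcs are distinct, which
gives~(a). If \ref{nested} fails, choose $p\in(A\cap B)\setminus C$ and
$q\in(A\cap C)\setminus B$. The sets $\emptyset,A,B,C$ meet $\{p,q\}$ in
$\emptyset,\{p,q\},\{p\},\{q\}$ respectively, which gives~(b).

Conversely, given either configuration, take one of its voters as $r$. In (a),
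the other two voters violate \ref{linear}. In (b), with pairs $p$ and $q$, the
other three have sets $A,B,C$ that meet $\{p,q\}$ in $\{p,q\},\{p\},\{q\}$, and
these violate \ref{nested}. Theorem~\ref{thm:closure} applies to every choice of
$r$, so the profile is not in the domain.
\end{proof}

\section{Elicitation Algorithm}

This section does not use the previous one. The only property of the domain that
we need is the following count.

\begin{lemma}\label{lem:count}
A weakly single-crossing profile on trees has at most $\binom m2+1\le m^2$
distinct preferences.
\end{lemma}

\begin{proof}
Extend the profile to one that is single-crossing on a tree, and delete the at
most $\binom m2$ edges on which some pair flips. At most $\binom m2+1$
components remain, and all voters in a component have the same preference.
\end{proof}

We next show how to search an arbitrary set of preferences. For a preference
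$\sigma$ and $1\le j<m$, let $\pos_j(\sigma)$ be the number of candidates among
$c_1,\ldots,c_j$ that $\sigma$ ranks above $c_{j+1}$. This is the position at
which insertion sort would insert $c_{j+1}$.

\begin{algorithm}[ht]
\caption{Searching for an unknown preference $\succ$ in a set $\QQ$}
\label{alg:search}
\begin{algorithmic}[1]
\State $\SS\gets\QQ$;\quad $j\gets1$;\quad $L\gets(c_1)$
\While{$j<m$ and $\SS\ne\emptyset$}
  \State $g\gets$ the lower median of the multiset of values $\pos_j(\sigma)$,
         $\sigma\in\SS$
  \State find the sign $s\in\{-,0,+\}$ of $\pos_j(\succ)-g$\label{line:ask}
  \State $\SS\gets\{\sigma\in\SS:\pos_j(\sigma)-g\text{ has sign }s\}$
         \label{line:filter}
  \If{$s=0$}
    \State insert $c_{j+1}$ after the first $g$ entries of $L$;\quad
           $j\gets j+1$
  \EndIf
\EndWhile
\State \Return $L$ if $j=m$, and ``not in $\QQ$'' otherwise
\end{algorithmic}
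\end{algorithm}

\begin{lemma}\label{lem:search}
Let $\QQ$ be any set of $k\ge1$ preferences, and let $\succ$ be a preference
accessible by queries. Algorithm~\ref{alg:search} either returns $\succ$ or
correctly reports that ${\succ}\notin\QQ$. It makes at most $2m+2\log k$ queries
and runs in time polynomial in $m$ and $k$.
\end{lemma}

\begin{proof}
The list $L=(a_1,\ldots,a_j)$ always holds $c_1,\ldots,c_j$ in the order given
by $\succ$, since each candidate is inserted at its true position. So
line~\ref{line:ask} needs at most two queries: the sign is $-$ if $g\ge1$ and
$c_{j+1}\succ a_g$, it is $+$ if $g<j$ and $a_{g+1}\succ c_{j+1}$, and it is $0$
otherwise. If the loop ends with $j=m$, then $L$ is the preference $\succ$.
Otherwise it ends with $\SS=\emptyset$. Since line~\ref{line:filter} never
removes $\succ$, this means that ${\succ}\notin\QQ$.

A round with $s=0$ increases $j$, so there are at most $m-1$ such rounds. A
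round with $s\ne0$ keeps at most half of $\SS$, because $g$ is a median, so
there are at most $1+\log k$ such rounds. In total there are at most $m+\log k$
rounds, each taking polynomial time and at most two queries.
\end{proof}

Running this search on every voter gives a bound for arbitrary profiles.

\begin{theorem}\label{thm:elicit}
There is a deterministic polynomial-time algorithm that, with sequential access,
elicits any profile using at most
\[
2n(m+\log d)+\OO(d\,m\log m)
\]
queries, where $d$ is the number of distinct preferences in the profile. The
algorithm does not need to know $d$.
\end{theorem}

\begin{proof}
Maintain the set $\QQ$ of preferences elicited so far, so that $|\QQ|\le d$.
Elicit the first voter by merge sort. For each later voter, run
Algorithm~\ref{alg:search}, and use merge sort only if it reports ``not in
$\QQ$''. By Lemma~\ref{lem:search}, each search costs at most $2(m+\log d)$
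queries. Merge sort is applied only to a preference that has not been seen
before, and hence at most $d$ times.
\end{proof}

\begin{corollary}\label{cor:elicit}
Every weakly single-crossing profile on trees, and in particular every profile
that is single-crossing on a tree, can be elicited in polynomial time with
\[
\OO(mn+\min\{m^2,n\}\,m\log m)
\]
queries. This holds with sequential access, when neither a tree nor the order of
arrival is known.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:count}, $d\le\min\{m^2,n\}$, and so $\log d\le2\log m\le 2m$.
Apply Theorem~\ref{thm:elicit}.
\end{proof}

\section{Conclusion and Future Work}

The closure of a weakly single-crossing profile on trees is obtained by
intersecting disagreement sets two at a time, and inclusion between these
intersections supplies its tree. The elicitation bound has a different source.
It holds because the profile has few distinct preferences, and
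Theorem~\ref{thm:elicit} gives $\OO(mn+d\,m\log m)$ queries for every profile
with $d=2^{\OO(m)}$ distinct preferences.

Our algorithm sorts from scratch whenever its search fails, even if the new
preference is close to a stored one. It would be interesting to exploit this
closeness and determine the optimal query complexity of the domain when $n$ is
small compared with $m^2\log m$.

\end{document}
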